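\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\sloppy

\centerline{\Large\bf One-Shot Quantum State Redistribution}
\centerline{\Large\bf from an Array of Random Phases}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Quantum state redistribution starts from a finite-dimensional pure state on $ABCR$, with $AC$ at Alice, $B$ at Bob and $R$ out of reach, and asks that $C$ be moved to Bob. Berta, Christandl and Touchette bounded the quantum communication and the net entanglement needed for a single copy by the smooth entropies $H_{\max}^{\epsilon}(C|B)$ and $H_{\min}^{\epsilon}(C|BR)$. We give a short and self-contained proof of their achievability theorem. One array of independent random phases is read as a matrix in two ways, and a polar decomposition turns one reading into the encoder and the other into the decoder. The analysis rests on the scalar H\"older inequality and a variance computation. It involves no Haar integral and no union bound, and it invokes no decoupling theorem. For every target error below one we obtain the same cost bounds with a smaller error, by a protocol that never both consumes and generates ebits.
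\end{abstract}


\section{Introduction}

Suppose that Alice has two registers $A$ and $C$, that Bob has a register $B$, and that a reference $R$ purifies their joint state. Quantum state redistribution is the problem of handing $C$ over to Bob while leaving the pure state $\rho^{ABCR}$ nearly unchanged. Alice may send qubits to Bob, and the two may use up or produce ebits. We write $q$ for the number of qubits and $e$ for the net number of ebits used up.

For many independent copies of the state, the achievable rates are those with
\begin{align}
q\geq\frac12\big[H(C|B)-H(C|BR)\big]\quad\text{and}\quad q+e\geq H(C|B)\,,
\end{align}
where $H(\cdot|\cdot)$ is the conditional von Neumann entropy. Necessity is due to Luo and Devetak~\cite{LD09} and sufficiency to Devetak and Yard~\cite{DY08,YD09}. Shorter proofs of sufficiency were found by Oppenheim~\cite{Opp08} and by Ye, Bai and Wang~\cite{YBW08}.

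For a single copy, the main theorem of Berta, Christandl and Touchette~\cite[Theorem~3]{BCT16} gives a protocol with $q\leq q^*$ and $e\leq e^*$, where
\begin{align}
q^*&:=\frac12H_{\max}^{\epsilon_1}(C|B)_\rho-\frac12H_{\min}^{\epsilon_2}(C|BR)_\rho+\log\frac1{\epsilon_3}+\log\frac1{\epsilon_4}+2\,,\label{eq:qstar}\\
e^*&:=\frac12H_{\max}^{\epsilon_1}(C|B)_\rho+\frac12H_{\min}^{\epsilon_2}(C|BR)_\rho-\log\frac1{\epsilon_3}+\log\frac1{\epsilon_4}+1\,.\label{eq:estar}
\end{align}
Its error in purified distance is at most
\begin{align}\label{eq:olderror}
8\epsilon_1+2\epsilon_2+4\sqrt{3\epsilon_3}+\sqrt{3\epsilon_4}\,.
\end{align}
Datta, Hsieh and Oppenheim~\cite{DHO16} independently found a communication bound of this form. Later protocols based on convex splitting~\cite{ADJ14,AJW18,ABJNT23} can communicate less, but they treat entanglement as free and are not designed to meet~\eqref{eq:estar}.

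The shortest route to this theorem that we know from the literature, pointed out already in~\cite{BCT16}, combines the protocol of~\cite{YBW08} with one-shot decoupling~\cite{BCR11,DBWR14}. One factorizes $C$ into three registers, averages two copies of a Haar random unitary, and deduces a distance bound on the reference side from a weighted Hilbert--Schmidt estimate. Markov's inequality and a union bound then select a unitary that decouples two states at once, and Uhlmann's theorem supplies the local operations.

Here we give up the requirement that the random map be unitary. Its entries can then be independent, and the encoder and decoder are given by formulas. The steps just listed are replaced by one estimate (Theorem~\ref{th:round}), which we prove from H\"older's inequality for numbers and the variance of a sum of independent phases. The error analysis of the protocol is the single chain~\eqref{eq:chain}. Apart from linear algebra, we import only basic properties of the fidelity and the purified distance. We obtain the costs~\eqref{eq:qstar} and~\eqref{eq:estar} with error at most
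\begin{align}\label{eq:newerror}
2\epsilon_1+2\epsilon_2+\epsilon_3+\epsilon_4
\end{align}
whenever $q^*\geq0$. This condition is plainly necessary, and we show that it holds automatically if~\eqref{eq:olderror} or~\eqref{eq:newerror} is less than one. The achievability theorem of~\cite{BCT16} is thus recovered in full. The converse bounds of that paper are not our subject.

Several of the ideas we use are borrowed. The overall shape of the protocol, with encoder and decoder derived from one random object and two auxiliary states, is that of~\cite{YBW08}. Taking these states to be the optimizers of two smooth entropies is from~\cite{BCT16}. Matrices with independent entries have been used in quantum coding by Hayden, Shor and Winter~\cite{HSW08}, and as approximate isometries by Ma, Tan and Wright~\cite{MTW25}. The polar factor is the familiar optimizer in Uhlmann's theorem~\cite{Uhl76}. Bounding a first moment from below by second and fourth moments goes back to Littlewood~\cite{Lit30}; see~\cite{HM07} for fourth-moment arguments with matrices. Our version of it, inequality~\eqref{eq:holder}, is a form of the known bound on the fidelity by a $\chi^2$-divergence (see~\cite{SGG26}). Finally, Haar random decoupling is already known to hold in purified distance without the square-root loss seen in~\eqref{eq:olderror}~\cite{BCY26,SGG26}. We therefore regard the proof, rather than the scaling in~\eqref{eq:newerror}, as our contribution.

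Section~\ref{sec:prel} fixes notation. Section~\ref{sec:round} explains the construction and proves the estimate behind it. Section~\ref{sec:ach} contains the protocol and its analysis, and Section~\ref{sec:concl} concludes. Two standard entropy inequalities are proved in the appendix.


\section{Preliminaries}\label{sec:prel}

Every system $X$ has finite dimension $|X|$, and logarithms are binary. The sets of normalized and sub-normalized states are $\D_=(X)$ and $\D_\leq(X)$. For a vector $\ket\omega$, the marginal of $\ket\omega\bra\omega$ on $X$ is written $\omega^X$. Identity tensor factors are omitted. The \emph{polar factor} of a possibly rectangular matrix $K$ is the partial isometry $V$ in the polar decomposition $K=V\sqrt{K^\dagger K}$. It is a contraction, and $\Tr[V^\dagger K]=\|K\|_1$.

\subsection{Distance and Entropy Measures}

With $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, the purified distance of two sub-normalized states is
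\begin{align}
P(\rho,\sigma):=\sqrt{1-\bar F(\rho,\sigma)^2}\,,\qquad
\bar F(\rho,\sigma):=F(\rho,\sigma)+\sqrt{(1-\Tr\rho)(1-\Tr\sigma)}\,.
\end{align}
We use the following facts from~\cite{TCR10}. The function $P$ is a metric, and it does not grow under completely positive maps that do not increase the trace. Moreover, if $\rho,\sigma\in\D_\leq(X)$ and $|Y|\geq|X|$, then every purification of $\rho$ on $XY$ is at distance $P(\rho,\sigma)$ from some purification of $\sigma$ on $XY$.

For vectors of norm at most one we write $\ket x\approx_\delta\ket y$ if $P(\ket x\bra x,\ket y\bra y)\leq\delta$. In this case $F=|\langle x|y\rangle|$. The relation is preserved when a contraction is applied to both sides, and the subscripts add along a chain.

The conditional min- and max-entropy of a nonzero sub-normalized state $\omega^{DB}$ are
\begin{align}
H_{\min}(D|B)_\omega&:=-\log\min\big\{\lambda:\ \omega^{DB}\leq\lambda\,I^D\otimes\sigma^B\text{ for some }\sigma\in\D_=(B)\big\}\,,\\
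H_{\max}(D|B)_\omega&:=-H_{\min}(D|E)_\omega\,,\label{eq:hmax}
\end{align}
where $\ket\omega^{DBE}$ is any purification. For a normalized state and $\epsilon\in[0,1)$, the smooth entropy $H_{\min}^\epsilon$ is the maximum of $H_{\min}$, and $H_{\max}^\epsilon$ is the minimum of $H_{\max}$, over the sub-normalized states within purified distance $\epsilon$. We need the easy half of the fidelity formula for the max-entropy~\cite{KRS09},
\begin{align}\label{eq:krs}
F\big(\omega^{DB},I^D\otimes\sigma^B\big)^2\leq2^{H_{\max}(D|B)_\omega}\qquad\text{for all }\sigma\in\D_=(B)\,.
\end{align}
A proof is included as Lemma~\ref{lem:krs}.

\subsection{Random Phase Matrices}

A \emph{random phase matrix} $G:D\to M$ has independent entries, each uniformly distributed on $\{\pm1,\pm\mathrm i\}/\sqrt{|M|}$. Write $G^\dagger G=I+\Delta$. The diagonal of $\Delta$ is zero, and $\Delta_{ij}=\sum_a\overline{G_{ai}}G_{aj}$ for $i\neq j$. Since each entry of $G$ and its square have mean zero,
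\begin{align}\label{eq:var}
\E\,\Delta=0\,,\qquad
\E\,\Delta_{ij}\Delta_{kl}=\begin{cases}1/|M|&\text{if }i\neq j\text{ and }(k,l)=(j,i)\,,\\0&\text{otherwise.}\end{cases}
\end{align}

Let $g$ run over the $N$ equally likely choices of the phases. We identify a random vector $\ket{x_g}$ with the ordinary vector $N^{-1/2}\sum_g\ket g\ket{x_g}$. The inner product of two random vectors is then $\E\langle x_g|y_g\rangle$, and \emph{norms and the relation $\approx_\delta$ for random vectors always refer to this identification}. A contraction that depends on $g$ acts block-diagonally, so it remains a contraction. Since $\E\,G^\dagger G=I$, the map $\ket x\mapsto G\ket x$ is an isometry from non-random vectors to random vectors.


\section{Rounding Approach to State Redistribution}\label{sec:round}

Take registers $C_1,C_2,C_3$ of arbitrary dimensions $d_1,d_2,d_3$, a copy $A_1$ of $C_1$, and a copy $B_2$ of $C_2$. The message will be $C_3$. The entanglement before and after the protocol will be
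\begin{align}
\ket{\phi_1}:=\frac1{\sqrt{d_1}}\sum_i\ket i^{A_1}\ket i^{C_1}\quad\text{and}\quad
\ket{\phi_2}:=\frac1{\sqrt{d_2}}\sum_j\ket j^{C_2}\ket j^{B_2}\,,
\end{align}
with Alice's share written first. From one array of independent uniform phases $g_{ijkc}\in\{\pm1,\pm\mathrm i\}$ we form three random phase matrices,
\begin{equation}\label{eq:three}
\begin{aligned}
G&:=(d_1d_2d_3)^{-1/2}\sum g_{ijkc}\,\ket{ijk}\bra c&&:\ C\to C_1C_2C_3\,,\\
G_A&:=(d_2d_3)^{-1/2}\sum g_{ijkc}\,\ket{jk}\bra{ci}&&:\ CA_1\to C_2C_3\,,\\
G_B&:=(d_1d_3)^{-1/2}\sum g_{ijkc}\,\ket{ik}\bra{cj}&&:\ CB_2\to C_1C_3\,.
\end{aligned}
\end{equation}
Comparing coefficients shows that, for every vector $\ket x^{ABCR}$,
\begin{align}\label{eq:key}
G_A\ket x\ket{\phi_1}=G\ket x=G_B\ket x\ket{\phi_2}\,.
\end{align}
If $G_A$ and $G_B$ were isometries, this identity would be an exact protocol: Alice applies $G_A$ and sends $C_3$, and Bob inverts $G_B$. In general they are not. However, on a given state a random phase matrix can be rounded to a contraction that also acts on the side information, provided that its output is large enough.

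\begin{theorem}[Rounding Theorem]\label{th:round}
Let $\ket\omega^{DBE}$ be a fixed nonzero vector of norm at most one, let $G:D\to M$ be a random phase matrix, and let $V:DB\to MB$ be the polar factor of $G\omega^{DB}$. Then, as random vectors,
\begin{align}\label{eq:round}
V\ket\omega\approx_\delta G\ket\omega\quad\text{and}\quad V^\dagger G\ket\omega\approx_\delta\ket\omega\,,\qquad\text{where }\ \delta^2:=\frac{2^{H_{\max}(D|B)_\omega}}{|M|}\,.
\end{align}
\end{theorem}

\begin{proof}
Put $X:=\sqrt{\omega^{DB}}$ and $t:=\Tr X^2$. The four vectors in~\eqref{eq:round} have squared norm at most $t$, and both pairs have inner product $\E\bra\omega V^\dagger G\ket\omega=\E\|GX^2\|_1$. It suffices to prove
\begin{align}\label{eq:goal}
\E\|GX^2\|_1\geq t-\delta^2/2\,.
\end{align}
Indeed, both pairs then have $\bar F\geq(t-\delta^2/2)+(1-t)$, and so $P^2\leq2(1-\bar F)\leq\delta^2$.

Fix $G$. Let $\ket y$ be a unit eigenvector of $GX^4G^\dagger$ with eigenvalue $s^2$, $s\geq0$. The numbers $m_p:=\bra yGX^pG^\dagger\ket y$ are the moments of a nonnegative measure on the spectrum of $X$, and $m_4=s^2$. By the inequalities of H\"older and of the arithmetic and geometric means,
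\begin{align}
3m_2\leq3\,m_4^{1/3}m_1^{2/3}=3\,(s\cdot s\cdot m_1^2)^{1/3}\leq2s+m_1^2\,.
\end{align}
Now sum over an orthonormal eigenbasis. The numbers $s$ add up to $\|GX^2\|_1$, and the numbers $m_1$ are the diagonal entries of the Hermitian matrix $GXG^\dagger$. Hence
\begin{align}\label{eq:holder}
3\Tr\big[GX^2G^\dagger\big]\leq2\|GX^2\|_1+\Tr\big[(GXG^\dagger)^2\big]\,.
\end{align}

The left side has mean $3t$. For the last term, write $X=\sum_{ij}\ket i\bra j^D\otimes X_{ij}$ and $\tau:=\Tr_DX=\sum_iX_{ii}$. By~\eqref{eq:var},
\begin{align}
\E\Tr\big[(GXG^\dagger)^2\big]=t+\E\Tr[\Delta X\Delta X]=t+\frac1{|M|}\sum_{i\neq j}\Tr[X_{jj}X_{ii}]\leq t+\frac{\Tr\tau^2}{|M|}\,.
\end{align}
Finally, \eqref{eq:krs} with $\sigma:=\tau^2/\Tr\tau^2$ gives $\Tr\tau^2=(\Tr[X\sqrt\sigma])^2\leq2^{H_{\max}(D|B)_\omega}$. Averaging~\eqref{eq:holder} therefore yields $3t\leq2\,\E\|GX^2\|_1+t+\delta^2$, which is~\eqref{eq:goal}.
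\end{proof}


\section{Achievability Bounds}\label{sec:ach}

We use the task of~\cite[Definition~1]{BCT16} with all shared entanglement in the form of ebits, as in their achievability theorem.

\begin{definition}[One-Shot State Redistribution with Ebits]
Let $\ket\rho^{ABCR}$ be a unit vector. In a state redistribution of $\rho$, Alice starts with $AC$, Bob starts with $B$, and they share $e_{\mathrm{in}}$ ebits $\ket{\phi_1}$. Alice applies a channel and sends $q$ qubits, and Bob then applies a channel. At the end Alice has $A$, Bob has $BC$, and each has $e_{\mathrm{out}}$ further qubits. The error is the purified distance of the final state from $\ket\rho\ket{\phi_2}$, where $\ket{\phi_2}$ consists of $e_{\mathrm{out}}$ ebits. The net entanglement cost is $e:=e_{\mathrm{in}}-e_{\mathrm{out}}$.
\end{definition}

It is convenient to prescribe the costs and to bound the error.

\begin{theorem}[Achievability at Prescribed Costs]\label{th:main}
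Let $\ket\rho^{ABCR}$ be a unit vector, let $\epsilon_1,\epsilon_2\in[0,1)$, and let $q\geq0$ and $e$ be integers. There is a state redistribution of $\rho$ that sends $q$ qubits, consumes $\max\{e,0\}$ ebits, generates $\max\{-e,0\}$ ebits, and has error at most $2\epsilon_1+2\epsilon_2+\delta_A+\delta_B$, where
\begin{align}
\delta_A^2:=2^{-H_{\min}^{\epsilon_2}(C|BR)_\rho-(q-e)}\quad\text{and}\quad\delta_B^2:=2^{H_{\max}^{\epsilon_1}(C|B)_\rho-(q+e)}\,.
\end{align}
\end{theorem}

\begin{proof}
Alice can add a blank ancilla to $A$ and discard it at the end, so we may assume $|A|\geq|BCR|$. Purifying the optimizers of the two smooth entropies then gives vectors $\ket\alpha\approx_{\epsilon_2}\ket\rho$ and $\ket\beta\approx_{\epsilon_1}\ket\rho$ on $ABCR$ with
\begin{align}\label{eq:smooth}
H_{\max}(C|A)_\alpha=-H_{\min}^{\epsilon_2}(C|BR)_\rho\quad\text{and}\quad H_{\max}(C|B)_\beta=H_{\max}^{\epsilon_1}(C|B)_\rho\,.
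\end{align}
In~\eqref{eq:three} take $d_1=2^{\max\{e,0\}}$, $d_2=2^{\max\{-e,0\}}$ and $d_3=2^q$, and define
\begin{align}
V_A&:=\text{polar factor of }G_A\big(\alpha^{AC}\otimes I^{A_1}\big)\ :\ ACA_1\to AC_2C_3\,,\\
V_B&:=\text{polar factor of }G_B\big(\beta^{BC}\otimes I^{B_2}\big)\ :\ BCB_2\to BC_1C_3\,.
\end{align}
Below, applying a contraction $K$ means applying the channel $\xi\mapsto K\xi K^\dagger+\Tr[(I-K^\dagger K)\xi]\,\xi_0$, with $\xi_0$ an arbitrary fixed state.

\begin{framed}
\noindent\textbf{Protocol $\Pi_g$ on the state $\ket\rho^{ABCR}\ket{\phi_1}^{A_1C_1}$}
\begin{enumerate}
\item Alice applies $V_A$ to $ACA_1$ and obtains $AC_2C_3$.
\item She sends $C_3$ to Bob.
\item Bob applies $V_B^\dagger$ to $BC_1C_3$ and obtains $BCB_2$.
\end{enumerate}
\end{framed}

For each array $g$ this protocol has the required costs. To bound the error, note that $\ket{\phi_1}\bra{\phi_1}\leq d_1\,I^{A_1}\otimes(I^{C_1}/d_1)$, and likewise for $\phi_2$. By~\eqref{eq:hmax}, this gives
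\begin{align}
H_{\max}(CA_1|A)_{\alpha\otimes\phi_1}&\leq H_{\max}(C|A)_\alpha+\log d_1\,,\\
H_{\max}(CB_2|B)_{\beta\otimes\phi_2}&\leq H_{\max}(C|B)_\beta+\log d_2\,.
\end{align}
Apply Theorem~\ref{th:round} to $G_A$ and $\ket\alpha\ket{\phi_1}$, with side information $A$. Its polar factor is $V_A$, and $\delta\leq\delta_A$ because $d_1/(d_2d_3)=2^{-(q-e)}$. Apply it also to $G_B$ and $\ket\beta\ket{\phi_2}$, with side information $B$. Now the polar factor is $V_B$, and $\delta\leq\delta_B$ because $d_2/(d_1d_3)=2^{-(q+e)}$. In view of~\eqref{eq:key}, we get
\begin{align}
V_A\ket\alpha\ket{\phi_1}\approx_{\delta_A}G\ket\alpha\quad\text{and}\quad V_B^\dagger G\ket\beta\approx_{\delta_B}\ket\beta\ket{\phi_2}\,.
\end{align}
Since $V_A$ and $V_B^\dagger$ are contractions, and $G$ is isometric on non-random vectors,
\begin{equation}\label{eq:chain}
\begin{aligned}
V_B^\dagger V_A\ket\rho\ket{\phi_1}
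&\approx_{\epsilon_2}V_B^\dagger V_A\ket\alpha\ket{\phi_1}
\approx_{\delta_A}V_B^\dagger G\ket\alpha\\
&\approx_{\epsilon_1+\epsilon_2}V_B^\dagger G\ket\beta
\approx_{\delta_B}\ket\beta\ket{\phi_2}
\approx_{\epsilon_1}\ket\rho\ket{\phi_2}\,.
\end{aligned}
\end{equation}
Let $\epsilon:=2\epsilon_1+2\epsilon_2+\delta_A+\delta_B$ and $f_g:=\bra\rho\bra{\phi_2}V_B^\dagger V_A\ket\rho\ket{\phi_1}$. The last vector in~\eqref{eq:chain} is normalized, so the chain says that $|\E f_g|^2\geq1-\epsilon^2$. Choose $g$ with $|f_g|\geq|\E f_g|$. As $V_B^\dagger V_A$ is one of the Kraus operators of $\Pi_g$, the output of $\Pi_g$ has fidelity at least $|f_g|$ with $\ket\rho\ket{\phi_2}$. Its error is thus at most $\epsilon$.
\end{proof}

The theorem of Berta, Christandl and Touchette is a choice of $q$ and $e$.

\begin{corollary}[Achievability at Prescribed Error]\label{cor:bct}
Let $\ket\rho^{ABCR}$ be a unit vector, $\epsilon_1,\epsilon_2\in[0,1)$ and $\epsilon_3,\epsilon_4>0$. Put $\epsilon:=2\epsilon_1+2\epsilon_2+\epsilon_3+\epsilon_4$, and define $q^*,e^*$ by~\eqref{eq:qstar} and~\eqref{eq:estar}. If $\epsilon<1$, or more generally if $q^*\geq0$, then there is a state redistribution of $\rho$ with $q\leq q^*$, $e\leq e^*$ and error at most $\epsilon$.
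\end{corollary}

\begin{proof}
If $\epsilon<1$, then $q^*\geq1$ by Lemma~\ref{lem:sign}. Given $q^*\geq0$, use Theorem~\ref{th:main} with $q=\lfloor q^*\rfloor$ and $e=\lfloor e^*\rfloor$. Then
\begin{align}
q-e&\geq q^*-e^*-1=-H_{\min}^{\epsilon_2}(C|BR)_\rho+2\log\frac1{\epsilon_3}\,,\\
q+e&\geq q^*+e^*-2=H_{\max}^{\epsilon_1}(C|B)_\rho+2\log\frac1{\epsilon_4}+1\,,
\end{align}
so that $\delta_A\leq\epsilon_3$ and $\delta_B\leq\epsilon_4$.
\end{proof}

The purified distance never exceeds one, and $\min\{x,1\}\leq\sqrt{3x}$ for $x\geq0$. The error of this protocol is therefore also at most~\eqref{eq:olderror}, which proves~\cite[Theorem~3]{BCT16}. The condition $q^*\geq0$ is left implicit there. It can fail only when the error bound is vacuous, and then no protocol can have $q\leq q^*$.


\section{Conclusion}\label{sec:concl}

The smooth entropy achievability bound for state redistribution follows from the identity~\eqref{eq:key} and the rounding estimate~\eqref{eq:round}. Independence of the entries is what makes the two fit together: moving an index from the output to the input turns one random phase matrix into another, whereas it does not in general preserve unitarity. The two smoothed states need no joint treatment, since the average over the phases is part of the inner product and $g$ is fixed only in the last step. Also, $d_1,d_2,d_3$ need not multiply to $|C|$. This is why one of $d_1,d_2$ can be set to one, so that no ebits have to be borrowed and returned.

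We have not changed the entropic terms in the bound. As explained in~\cite{BCT16}, they do not give the optimal one-shot communication cost when arbitrary shared entanglement is allowed. We also make no claim that $V_A$ and $V_B$ can be implemented efficiently.


\appendix

\section{Miscellaneous Lemmas}

Both inequalities below are standard, and we prove them for completeness. The first is due to K\"onig, Renner and Schaffner~\cite{KRS09}.

\begin{lemma}\label{lem:krs}
Inequality~\eqref{eq:krs} holds for every nonzero $\omega\in\D_\leq(DB)$.
\end{lemma}

\begin{proof}
Let $\lambda:=2^{H_{\max}(D|B)_\omega}$. Take a purification $\ket\omega^{DBE}$ and $\eta\in\D_=(E)$ with $\omega^{DE}\leq\lambda\,I^D\otimes\eta$. Put $\ket x:=\eta^{-1/2}\ket\omega$, inverting on the support. Then $x^{DE}\leq\lambda I$, and hence $x^B\leq\lambda I$, as the two marginals have the same nonzero eigenvalues. The fidelity in~\eqref{eq:krs} is the trace norm of $\sqrt\sigma\ket\omega=\sqrt\eta\,\sqrt\sigma\ket x$, read as a matrix with rows indexed by $E$ and columns by $DB$. By $\|YZ\|_1\leq\|Y\|_2\|Z\|_2$, its square is at most $\Tr[\eta]\,\Tr[\sigma x^B]\leq\lambda$.
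\end{proof}

The second is a crude form of the usual comparison of smooth min- and max-entropy. It serves only to check the sign of $q^*$.

\begin{lemma}\label{lem:sign}
For a unit vector $\ket\rho^{ABCR}$ and $\epsilon_1,\epsilon_2\in[0,1/2]$,
\begin{align}
H_{\max}^{\epsilon_1}(C|B)_\rho-H_{\min}^{\epsilon_2}(C|BR)_\rho\geq-2\,.
\end{align}
\end{lemma}

\begin{proof}
Take $\ket\alpha$ and $\ket\beta$ as in~\eqref{eq:smooth}. Each has a component of norm at least $\sqrt3/2$ along $\ket\rho$ and a component of norm at most $1/2$ orthogonal to it, so $|\langle\alpha|\beta\rangle|\geq3/4-1/4=1/2$. Let $\lambda:=2^{-H_{\min}^{\epsilon_2}(C|BR)_\rho}$. Tracing out $R$ in the definition of $H_{\min}(C|BR)_\alpha$ gives $\alpha^{CB}\leq\lambda\,I^C\otimes\sigma^B$ for some $\sigma\in\D_=(B)$. The fidelity does not decrease under a partial trace or when an argument is increased. Together with~\eqref{eq:krs}, this gives
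\[
\frac14\leq F\big(\beta^{CB},\alpha^{CB}\big)^2\leq\lambda\,F\big(\beta^{CB},I^C\otimes\sigma^B\big)^2\leq\lambda\,2^{H_{\max}^{\epsilon_1}(C|B)_\rho}\,.\qedhere
\]
\end{proof}


\begin{thebibliography}{99}

\bibitem{ABJNT23} A.~Anshu, S.~Bab Hadiashar, R.~Jain, A.~Nayak and D.~Touchette. One-shot quantum state redistribution and quantum Markov chains. \emph{IEEE Trans.\ Inf.\ Theory} 69, 5788 (2023). arXiv:2104.08753.

\bibitem{ADJ14} A.~Anshu, V.~K.~Devabathini and R.~Jain. Quantum message compression with applications. arXiv:1410.3031 (2014).

\bibitem{AJW18} A.~Anshu, R.~Jain and N.~A.~Warsi. A one-shot achievability result for quantum state redistribution. \emph{IEEE Trans.\ Inf.\ Theory} 64, 1425 (2018). arXiv:1702.02396.

\bibitem{BCY26} M.~Berta, H.-C.~Cheng and Y.~Yao. Tight any-shot quantum decoupling. arXiv:2602.17430 (2026).

\bibitem{BCR11} M.~Berta, M.~Christandl and R.~Renner. The quantum reverse Shannon theorem based on one-shot information theory. \emph{Commun.\ Math.\ Phys.} 306, 579 (2011).

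\bibitem{BCT16} M.~Berta, M.~Christandl and D.~Touchette. Smooth entropy bounds on one-shot quantum state redistribution. \emph{IEEE Trans.\ Inf.\ Theory} 62, 1425 (2016). arXiv:1409.4338.

\bibitem{DHO16} N.~Datta, M.-H.~Hsieh and J.~Oppenheim. An upper bound on the second order asymptotic expansion for the quantum communication cost of state redistribution. \emph{J.\ Math.\ Phys.} 57, 052203 (2016). arXiv:1409.4352.

\bibitem{DY08} I.~Devetak and J.~Yard. Exact cost of redistributing multipartite quantum states. \emph{Phys.\ Rev.\ Lett.} 100, 230501 (2008).

\bibitem{DBWR14} F.~Dupuis, M.~Berta, J.~Wullschleger and R.~Renner. One-shot decoupling. \emph{Commun.\ Math.\ Phys.} 328, 251 (2014). arXiv:1012.6044.

\bibitem{HM07} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J.\ Funct.\ Anal.} 250, 588 (2007). arXiv:math/0611160.

\bibitem{HSW08} P.~Hayden, P.~W.~Shor and A.~Winter. Random quantum codes from Gaussian ensembles and an uncertainty relation. \emph{Open Syst.\ Inf.\ Dyn.} 15, 71 (2008). arXiv:0712.0975.

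\bibitem{KRS09} R.~K\"onig, R.~Renner and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans.\ Inf.\ Theory} 55, 4337 (2009).

\bibitem{Lit30} J.~E.~Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quart.\ J.\ Math.} 1, 164 (1930).

\bibitem{LD09} Z.~Luo and I.~Devetak. Channel simulation with quantum side information. \emph{IEEE Trans.\ Inf.\ Theory} 55, 1331 (2009).

\bibitem{MTW25} F.~Ma, X.~Tan and J.~Wright. Haar random codes attain the quantum Hamming bound, approximately. arXiv:2510.07158 (2025).

\bibitem{Opp08} J.~Oppenheim. State redistribution as merging: introducing the coherent relay. arXiv:0805.1065 (2008).

\bibitem{SGG26} P.~Shteyner, R.~Gangwar and G.~Gour. Exact $\chi^2$ identities for quantum decoupling and convex splitting. arXiv:2612.23159 (2026).

\bibitem{TCR10} M.~Tomamichel, R.~Colbeck and R.~Renner. Duality between smooth min- and max-entropies. \emph{IEEE Trans.\ Inf.\ Theory} 56, 4674 (2010).

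\bibitem{Uhl76} A.~Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep.\ Math.\ Phys.} 9, 273 (1976).

\bibitem{YD09} J.~Yard and I.~Devetak. Optimal quantum source coding with quantum side information at the encoder and decoder. \emph{IEEE Trans.\ Inf.\ Theory} 55, 5339 (2009).

\bibitem{YBW08} M.-Y.~Ye, Y.-K.~Bai and Z.~D.~Wang. Quantum state redistribution based on a generalized decoupling. \emph{Phys.\ Rev.\ A} 78, 030302 (2008). arXiv:0805.1542.

\end{thebibliography}

\end{document}
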